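# The Capacity Region of the State-Dependent Z Channel: A Single-Letter Formula Without Cardinality Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete memoryless Z channel whose i.i.d. state is known non-causally to both encoders. Hajizadeh and Monemizadeh gave an inner bound for this channel based on Marton and Gel'fand–Pinsker coding. We correct that bound and extend it to the capacity region. The formula involves one channel use and a fixed number of finite auxiliary variables, subject to a stationarity condition. As in the broadcast formula of Salek and Smith, on which it builds, the sizes of the auxiliary alphabets are not bounded. The new ingredient is a variable that looks ahead along the state sequence, and we prove that letter-by-letter binning cannot replace it. For every integer $\ell\ge3$ there is a channel with sum capacity $\ell/2+O(\log\ell)$ on which the earlier bound, our formula without look-ahead, and all codes with a causal second encoder have sum rate at most $2\log\ell+13$. For each fixed $r$, even the $r$-letter version of the earlier bound can give an arbitrarily small fraction of the sum capacity.

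## I. Introduction

In the Z channel, one transmitter has a message for the first receiver, and another transmitter has a message for each of two receivers. Only the first receiver hears both transmitters. Vishwanath, Jindal and Goldsmith [1] introduced the model. Gaussian and degraded cases were treated in [2], [3], and Do, Oechtering and Skoglund [4] gave a general inner bound.

The model contains the broadcast channel, for which Huang, Liu and Liu [5] recently showed that Marton's region [6] is not always the capacity region. Li [7] characterized network capacity regions by first-order formulas with alternating quantifiers. Salek and Smith [8] then described the broadcast capacity region by a stationary extension of Marton's region with unbounded auxiliary alphabets. Their model has one encoder and no channel state.

For one user, Shannon [9] found the capacity with causal state information, and Gel'fand and Pinsker [10] found it with non-causal state information. Binning was extended to broadcast and multiple access channels in [11], [12] and to interference channels in [13], [14]. On multiple access channels, coset codes can outperform random binning when the encoders see different states [15], [16]. Encoders that see the same state causally can gain by describing it together [17].

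For the Z channel with a non-causal state at both encoders, the general inner bound known to us is Theorem 1 of Hajizadeh and Monemizadeh [18]. In this paper we replace it by a characterization of the capacity region. We keep its four auxiliary variables and add a memory at each terminal and a look-ahead variable shared by the encoders. When the added variables are constant, we obtain the bound of [18] in corrected form.

We take from [8] the forward recursion at an encoder, the backward recursion at a receiver, the stationarity condition, and the converse by a random position in the block. Combining these with Gel'fand–Pinsker binning is not enough here. We construct channels on which that combination, like the bound of [18], loses an unbounded factor. On these channels the encoders gain by exchanging the states of two time slots, and the receiver is never sent a description of either state.

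Section II contains the definitions and Section III the capacity region. Section IV presents the channels that require look-ahead and finds their sum capacity to leading order. Section V concludes, and the longer proofs are in the Appendix.

## II. Definitions

All alphabets are finite and logarithms are to base two. The states are i.i.d. with law $p(s)>0$. The channel is memoryless with transition law

$$p(y_1|x_1,x_2,s)\,p(y_2|x_2,s).$$

The messages $M_{11},M_{21},M_{22}$ have rates $R_{11},R_{21},R_{22}$. They are uniform and independent of one another and of the states. A code of length $n$ consists of encoders

$$X_1^n=e_1(M_{11},S^n),\qquad X_2^n=e_2(M_{21},M_{22},S^n),$$

a decoder that estimates $(M_{11},M_{21})$ from $Y_1^n$, and a decoder that estimates $M_{22}$ from $Y_2^n$.

The capacity region $\mathscr C$ is the closure of the set of rate triples attainable with vanishing average error probability. The sum capacity is the maximum of $R_{11}+R_{21}+R_{22}$ over $\mathscr C$. The second encoder is *causal* if $X_{2i}$ depends on the states only through $S^i$.

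## III. The Main Result

We use the auxiliary variables $W$ and $U=(U_0,U_1,U_2)$ of [18]. In addition, $L$ summarizes present and future states, $T_k$ is a memory at transmitter $k$, and $V_k$ summarizes present and future outputs at receiver $k$. A prime marks the value one time slot later.

**Definition 1.** Let $\mathscr P$ be the set of laws of finite random variables generated as follows. Each draw depends on the earlier variables only through those displayed, and $h,f_k,g_k$ are functions.

1. $S\sim p(s)$ and $L'$ are independent, and $L=h(S,L')$.
2. $(T_1,T_2)\sim p(t_1,t_2|l)$.
3. $(W,U)\sim p(w|s)\,p(u|s)$.
4. $(X_1,T_1')=f_1(W,S,L',T_1)$ and $(X_2,T_2')=f_2(U,S,L',T_2)$.
5. $(Y_1,Y_2)$ is the channel output for $(X_1,X_2,S)$.
6. $(V_1',V_2')\sim p(v_1',v_2'|l',t_1',t_2')$, and $V_k=g_k(Y_k,V_k')$ for $k=1,2$.

The law must also satisfy

$$(L,T_1,T_2,V_1,V_2)\overset{d}{=}(L',T_1',T_2',V_1',V_2').\tag{1}$$

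For $p\in\mathscr P$, put $\bar Y_k=(Y_k,V_k')$ and $\gamma=I(U_1;U_2|U_0,S)$. For sub-tuples $P,Q$ of $(W,U_0,U_1,U_2)$, write

$$\Delta_k(P|Q)=I(P;\bar Y_k|Q)-I(P;S|Q)=H(P|Q,S)-H(P|Q,\bar Y_k).$$

**Theorem 1.** *For every discrete memoryless Z channel with an i.i.d. state known non-causally to both encoders, $\mathscr C$ is the closure of $\bigcup_{p\in\mathscr P}\mathscr R(p)$. Here $\mathscr R(p)$ is the set of nonnegative triples satisfying*

$$R_{11}\le\Delta_1(W|U_0,U_1),\tag{2}$$

$$R_{21}\le\Delta_1(U_0,U_1|W),\tag{3}$$

$$R_{22}\le\Delta_2(U_0,U_2),\tag{4}$$

$$R_{11}+R_{21}\le\Delta_1(W,U_0,U_1),\tag{5}$$

$$R_{21}+R_{22}\le\min\left\{\begin{array}{l}\Delta_1(U_0,U_1|W)+\Delta_2(U_2|U_0)\\ \Delta_1(U_1|W,U_0)+\Delta_2(U_0,U_2)\\ \Delta_1(U_0,U_1|W)+\Delta_2(U_0,U_2)\end{array}\right\}-\gamma,\tag{6}$$

$$R_{11}+R_{21}+R_{22}\le\min\left\{\begin{array}{l}\Delta_1(W,U_0,U_1)+\Delta_2(U_2|U_0)\\ \Delta_1(W,U_1|U_0)+\Delta_2(U_0,U_2)\\ \Delta_1(W,U_0,U_1)+\Delta_2(U_0,U_2)\end{array}\right\}-\gamma.\tag{7}$$

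**Corollary 1.1.** *For every law $p(s)p(w|s)p(u|s)$ and all functions $x_1(w,s)$, $x_2(u,s)$, the region (2)–(7) with $\bar Y_k=Y_k$ is achievable.*

**Corollary 1.2.** *The capacity region of the multiple access channel with independent messages and a state known non-causally to both encoders is the closure of the set of pairs satisfying*

$$R_{11}\le\Delta_1(W|U_1),\qquad R_{21}\le\Delta_1(U_1|W),\qquad R_{11}+R_{21}\le\Delta_1(W,U_1)$$

*for some $p\in\mathscr P$ with $U_0$ and $U_2$ constant.*

*Proof.* The theorem is proved in the Appendix. For Corollary 1.1, take the variables in (1) to be constant. For Corollary 1.2, set $R_{22}=0$. The law constructed in the converse then has $U_0$ and $U_2$ constant. ∎

*Remark 1.* Corollary 1.1 is a corrected form of [18, Theorem 1]. In the notation of that theorem:

- The right sides of (2)–(5) are $A,B,C,D$.
- The bounds in (6) are $E$, $F-I(W;U_0)$, and the quantity $O$ that appears only in the appendix of [18].
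- The bounds in (7) are $H$, $G-I(W;U_0)$, and $I$.

A correction is necessary. Let $S$ be a fair bit and let $X_2$ be binary. Let $Y_1=(S,X_2)$, and let $Y_2$ consist of $S$ and a copy of $X_2$ erased with probability $1/2$. Choose $X_2$ uniform and independent of $S$, and take $W=S$, $U_0=(S,X_2)$, and $U_1,U_2$ constant. Then

$$(A,B,C,D,E,F,G,H,I)=\left(0,1,\tfrac12,1,1,\tfrac32,\tfrac32,1,\tfrac32\right),$$

so the printed region contains $(0,\frac12,\frac12)$. However, this is a degraded erasure broadcast channel with capacity region $R_{21}+2R_{22}\le1$.

*Remark 2.* Theorem 1 is single-letter in the sense of [8]. We give no bound on the auxiliary alphabets, so the theorem is not an algorithm for computing $\mathscr C$. Its converse represents block codes by laws in $\mathscr P$. Theorem 2 below shows that alphabets of a fixed size can also do what the bound of [18] cannot do with any fixed number of letters.

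## IV. A Z Channel That Requires Look-Ahead

### A. The channel

Fix an integer $\ell\ge3$. Put $q=2^\ell$, $\mathscr N=\{0,1\}^{\ell^2}$ and $\tau=2\ell^2+2\ell+2$.

A *key* is an unordered pair $\xi=\{s,x\}$ of possibly equal elements of $\mathscr N$. A *line* is a set $\{(z,az+b):z\in\mathbb F_q\}$, with slope $a$ and intercept $b$. Given a table of values $\beta(\xi,a)\in\mathbb F_q$, let $\Gamma_\xi$ consist of the $q$ lines with slope $a$ and intercept $\beta(\xi,a)$, for $a\in\mathbb F_q$.

**Lemma 1.** *There is a table $\beta$ with the following property. For every function $\nu$ from the lines to $[0,1]$ with $\sum_\lambda\nu(\lambda)\le q$, fewer than $q$ keys satisfy $\nu(\Gamma_\xi):=\sum_{\lambda\in\Gamma_\xi}\nu(\lambda)\ge\tau$.*

*Proof.* We use the usual random construction of an expander. Draw the entries of $\beta$ independently and uniformly. For a fixed set of $q$ keys and a fixed set of $q$ lines, count the pairs $(\xi,\lambda)$ with $\lambda\in\Gamma_\xi$. This count $N$ is a sum of independent Bernoulli variables and has mean $q$. Hence $\mathbb E2^N\le e^q$ and $\Pr\{N\ge\tau q\}\le(e2^{-\tau})^q$.

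There are at most $2^{(2\ell^2+2\ell)q}$ choices of the two sets, and $(e/4)^q<1$. So some table has $N<\tau q$ for every choice.

For a fixed set of $q$ keys, $\sum_\xi\nu(\Gamma_\xi)$ is linear in $\nu$ with nonnegative coefficients. It is therefore maximized by the indicator of a set of $q$ lines, and is less than $\tau q$. ∎

**Definition 2.** Fix such a table and a number $\theta\in(0,1]$. The inputs are $X_1=(\alpha,\hat X)\in\mathbb F_q\times\mathscr N$ and $X_2\in\mathscr N$. With probability $1-\theta$ the slot is *idle*, and $S=Y_1=Y_2=*$. Otherwise the slot is *active*. In that case $S$ is uniform on $\mathscr N$, $Y_2$ is the first bit of $X_2$, and

$$Y_1=\begin{cases}\big(Z,\ \alpha Z+\beta(\{S,X_2\},\alpha)\big),&\hat X=X_2,\\ \text{erasure},&\hat X\ne X_2.\end{cases}$$

The noise $Z$ is uniform on $\mathbb F_q$ and independent of the state and the inputs.

Suppose two active slots have states $s$ and $s'$. The encoders can send $\hat X=X_2=s'$ in the first and $\hat X=X_2=s$ in the second, so that both slots have the key $\{s,s'\}$. If $\alpha$ is repeated, the first receiver sees two random points of one line. Unless the points coincide, they reveal $\alpha$.

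### B. Sum rates with and without look-ahead

For $n$ uses of this channel, let $\Pi$ be the set of active slots. Put $K_i=(S_i,X_{2i})$ in active slots and $K_i=*$ in idle slots.

**Lemma 2.** *Let $P,Q$ be any finite random variables such that $(P,Q)\to(X_1^n,X_2^n,S^n)\to Y_1^n$ is a Markov chain. Then*

$$I(P;Y_1^n|Q)-I(P;K^n|Q)\le n\theta(2\log\ell+8)+\frac1\ell\sum_{i=1}^nI(S_i;Q,K^{i-1}|\Pi),\tag{8}$$

$$I(P;Y_1^n)-I(P;K^n)\le n\theta\left(\frac\ell2+2\log\ell+6\right).\tag{9}$$

*Proof.* See Appendix. ∎

The *$r$-letter version* of a region is obtained by applying it to blocks of $r$ channel uses and dividing the rates by $r$.

**Theorem 2.** *The sum capacity $C_\Sigma$ of the channel in Definition 2 satisfies*

$$\theta\left(\frac\ell2-\frac14\right)\le C_\Sigma\le\theta\left(\frac\ell2+2\log\ell+8\right).$$

*The lower bound is attained in Theorem 1 with auxiliary alphabets that do not depend on $\theta$. In contrast, the sum rate is at most $\theta(2\log\ell+13)$ for each of the following:*

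*(i) the region printed in [18, Theorem 1], and its $r$-letter version whenever $(r-1)\theta\ell\le1$;*

*(ii) every region $\mathscr R(p)$ with $L$ constant, however large the other alphabets are;*

*(iii) every reliable sequence of codes whose second encoder is causal.*

*Proof.* See Appendix. ∎

**Corollary 2.1.** *For every $r\ge1$ and $\eta>0$, there is a state-dependent Z channel with $C_\Sigma>0$ on which the $r$-letter version of [18, Theorem 1] has sum rate at most $\eta C_\Sigma$.*

*Proof.* Take $\ell$ large and $\theta=1/(r\ell)$. ∎

*Remark 3.* For $r=1$, the proof of (i) derives $R_{11}\le\theta(2\log\ell+11)$ from just two inequalities,

$$R_{11}\le I(P;Y_1|Q)-I(P;S,X_2|Q),\qquad I(P,Q;S)\le I(P,Q;Y_1).\tag{10}$$

The law $p(P,Q,X_1,X_2|S)$ may be arbitrary. Thus the conclusion remains true if $Q$ includes a description of the state shared by the encoders.

The same applies to decoding a sum of coset codewords, the technique of [15], [16]. Let $N_1,N_2$ be field-valued, let $(W,N_1)$ and $(Q,N_2,X_2)$ be independent given $S$, and put $P=(W,N_1+N_2)$. Then $H(W,N_1|S)\le H(P|Q,S,X_2)$. Hence (10) follows from the sum-decoding constraints

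$$R_{11}\le H(W,N_1|S)-H(P|Q,Y_1),\qquad H(P,Q|Y_1)\le H(W,N_1|S)+H(Q|S).$$

## V. Conclusion

We corrected the Marton–Gel'fand–Pinsker bound for the state-dependent Z channel and extended it to a formula for the capacity region with unbounded auxiliary alphabets. The formula needs a look-ahead variable. Without it, the sum rate can be logarithmic in the sum capacity. We leave open which classes of channels admit bounded auxiliary alphabets.

## VI. Appendix

### A. Proof of Theorem 1

We first turn a law in $\mathscr P$ into a law on $m$ channel uses. The treatment of $V_1,V_2$ follows [8].

**Lemma 3.** *Let $p\in\mathscr P$, and let $c$ be the logarithm of the larger alphabet size of $V_1,V_2$. For every $m$ there is a law on $m$ channel uses, together with a finite random variable $\Theta$, such that:*

*(a) The triples $(S_i,W_i,U_i)$ are i.i.d. with law $p(s,w,u)$ and are independent of $\Theta$.*

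*(b) $X_1^m$ is a function of $(\Theta,S^m,W^m)$, and $X_2^m$ is a function of $(\Theta,S^m,U^m)$. If $L$ is constant, $X_{2i}$ is a function of $(\Theta,S^i,U^i)$.*

*(c) For all sub-tuples $P,Q$ of $(W,U_0,U_1,U_2)$ and $k=1,2$,*

$$H(P^m|Q^m,Y_k^m)\le mH(P|Q,\bar Y_k)+c.\tag{11}$$

*Equivalently,*

$$m\Delta_k(P|Q)\le I(P^m;Y_k^m|Q^m)-I(P^m;S^m|Q^m)+c.\tag{12}$$

*Proof.* Let $\Theta$ consist of $L_{m+1}\sim p(l')$ and, for each value $l$, an independent sample from $p(t_1,t_2|l)$. Draw the triples in (a).

Compute $L_i=h(S_i,L_{i+1})$ for $i=m,\dots,1$. Let $(T_{1,1},T_{2,1})$ be the sample belonging to $L_1$. Then apply steps 4 and 5 of Definition 1 for $i=1,\dots,m$. This gives (a) and (b).

Since $L\overset d=L'$, we can apply Bayes' rule successively to get

$$p(l_{m+1})\prod_{i=1}^mp(s_i)\,\mathbf 1\{l_i=h(s_i,l_{i+1})\}=p(l_1)\prod_{i=1}^mp(s_i,l_{i+1}|l_i).$$

So the same law can be generated forward in time. Given $\Omega_i=(L_i,T_{1,i},T_{2,i})$, draw $(S_i,L_{i+1})$ from $p(s,l'|L_i)$ and perform steps 3–5. This is a Markov process with state $\Omega_i$. By (1) and induction, each slot has the law of steps 1–5.

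For the analysis only, draw $(V_{1,m+1},V_{2,m+1})$ from $p(v_1',v_2'|\Omega_{m+1})$ and put $V_{k,i}=g_k(Y_{ki},V_{k,i+1})$. By the Markov property, $(V_{1,i+1},V_{2,i+1})$ is independent of the variables of steps 1–5 in slot $i$, given $\Omega_{i+1}$.

Suppose its conditional law is $p(v_1',v_2'|\Omega_{i+1})$, as it is for $i=m$. Then slot $i$ has the full law $p$. By (1), the same conditional law holds with $i$ in place of $i+1$. Backward induction shows that every slot has law $p$.

Finally, $V_{k,i+1}$ is a function of $(Y_k^m,V_{k,m+1})$. Therefore

$$H(P^m|Q^m,Y_k^m)\le c+H(P^m|Q^m,Y_k^m,V_{k,m+1})\le c+\sum_{i=1}^mH(P_i|Q_i,Y_{ki},V_{k,i+1}).$$

This is (11), and (12) follows from (a). ∎

We also use the following result of Yassaee, Aref and Gohari, and their method of converting a source code into a channel code.

**Lemma 4** ([19, Theorem 1]). *Take $n$ i.i.d. copies of finite random variables $(S,Z_1,\dots,Z_J)$. Give each sequence $z_j^n$ an independent uniform index of rate $r_j$. Suppose that $\sum_{j\in\mathcal J}r_j<H(Z_{\mathcal J}|S)$ for every nonempty $\mathcal J$. Then the joint law of $S^n$ and the indices approaches the product of the law of $S^n$ and the uniform law, in expected total variation.*

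*Proof of Theorem 1.* Fix $p\in\mathscr P$ and a triple in $\mathscr R(p)$.

***Absent links:*** Call the link from transmitter $j$ to receiver $k$ *present* if the transition law of $Y_k$ depends on $x_j$. A present link supports a positive rate with vanishing maximal error probability. To see this, fix the other input and use two Shannon strategies that differ only at one state where the dependence occurs.

If a link is absent, the corresponding rate is zero. Indeed, apply (12) to the relevant one of (2)–(4). By Lemma 3, $P^m\to(Q^m,S^m)\to Y_k^m$ is then a Markov chain, so the rate is at most $c/m$ for every $m$.

If the link from transmitter 2 to receiver 1 is absent, the channel consists of two separate single-user channels. Apply (12) to (4) and (5). The Gel'fand–Pinsker theorem [10], used on blocks of length $m$, then achieves $R_{22}$ and $R_{11}$ to within $c/m$. We may therefore assume that this link is present.

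***Choice of binning rates:*** Put $\rho_W=H(W|S)-R_{11}$ and

$$\begin{aligned}
a_1&=\max\{H(U_1|W,U_0,\bar Y_1),\ H(W,U_1|U_0,\bar Y_1)-\rho_W\},& a_2&=H(U_2|U_0,\bar Y_2),\\
b_1&=\max\{H(U_0,U_1|W,\bar Y_1),\ H(W,U_0,U_1|\bar Y_1)-\rho_W\},& b_2&=H(U_0,U_2|\bar Y_2).
\end{aligned}$$

Then $b_k\ge a_k\ge0$. Define

$$\rho_0=\min\{H(U_0|S),\,b_1-a_1,\,b_2-a_2\},\qquad \rho_k=b_k-\rho_0\quad(k=1,2).$$

These three numbers are nonnegative, and $\rho_k\ge a_k$. By (2) and these definitions,

$$\begin{aligned}
\rho_W&\ge H(W|U_0,U_1,\bar Y_1),\\
\rho_1&\ge H(U_1|W,U_0,\bar Y_1),\\
\rho_W+\rho_1&\ge H(W,U_1|U_0,\bar Y_1),\\
\rho_0+\rho_1&\ge H(U_0,U_1|W,\bar Y_1),\\
\rho_W+\rho_0+\rho_1&\ge H(W,U_0,U_1|\bar Y_1),\\
\rho_2&\ge H(U_2|U_0,\bar Y_2),\\
\rho_0+\rho_2&\ge H(U_0,U_2|\bar Y_2).
\end{aligned}\tag{13}$$

Since $W$ and $U$ are independent given $S$, the bounds (3)–(5) say that $b_k+R_{2k}\le H(U_0,U_k|S)$ for $k=1,2$. The bounds (6) and (7) say that

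$$R_{21}+R_{22}+\max\{b_1+a_2,\ a_1+b_2,\ b_1+b_2-H(U_0|S)\}\le H(U|S).$$

The maximum equals $\rho_0+\rho_1+\rho_2$. Consequently,

$$\begin{aligned}
\rho_W+R_{11}&\le H(W|S),\\
\rho_0&\le H(U_0|S),\\
\rho_0+\rho_k+R_{2k}&\le H(U_0,U_k|S),\qquad k=1,2,\\
\rho_0+\rho_1+\rho_2+R_{21}+R_{22}&\le H(U|S).
\end{aligned}\tag{14}$$

***Codebook:*** Fix $\delta>0$ and $m\ge c/\delta$. Take $n$ independent copies of the block in Lemma 3. Write $\mathbf W,\mathbf U_j,\mathbf Y_k$ for the resulting sequences, and $\mathbf S$ for the $n$ copies of $(S^m,\Theta)$. We call this the source model.

Bin the four sources $\mathbf W$, $\mathbf U_0$, $(\mathbf U_0,\mathbf U_1)$ and $(\mathbf U_0,\mathbf U_2)$, labelled $j=W,0,1,2$. Put $(\mu_W,\mu_0,\mu_1,\mu_2)=(R_{11},0,R_{21},R_{22})$. Every value of source $j$ receives three independent uniform indices, with the following rates per channel use:

- a public index of rate $(\rho_j-\delta)^+$;
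- a message index of rate $(\mu_j-\delta)^+$;
- an extra index of rate $3\delta$.

***Encoding:*** In the actual scheme, the public indices are drawn uniformly and revealed to all terminals. The message indices are set to the messages. The encoders share the copies of $\Theta$ and all their sampling randomness.

Transmitter 1 draws $\mathbf W$ from its conditional law in the source model, given $\mathbf S$ and its public and message indices. Transmitter 2 draws $(\mathbf U_0,\mathbf U_1,\mathbf U_2)$ in the same way. If a conditioning event has probability zero, the choice is arbitrary. The inputs are computed as in Lemma 3(b).

Apply Lemma 4 to each transmitter, treating the public and message indices of a source as one index and omitting sources for which this index has rate zero. The required strict inequalities follow from (14) and the reduction by $\delta$.

In the source model, the sequences of the two transmitters are independent given $\mathbf S$. So the total variation distance between the actual scheme and the source model is at most the sum of the two distances in Lemma 4. Its expectation tends to zero.

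The extra indices are then sent to the receivers that need them, over the present links. This takes $O(\delta mn)$ further channel uses, with a constant depending only on the channel. If the link from transmitter 1 is absent, then $R_{11}=0$, so transmitter 2 can reproduce $\mathbf W$ and send its extra index. If the link to receiver 2 is absent, that receiver has nothing to decode.

***Decoding:*** Receiver 1 looks for the unique $(\mathbf W,\mathbf U_0,\mathbf U_1)$ that is jointly typical with $\mathbf Y_1$ and has the correct public and extra indices. Receiver 2 does the same for $(\mathbf U_0,\mathbf U_2)$ and $\mathbf Y_2$. Each outputs the message indices of the sequences it finds.

It suffices to bound the error probability in the source model. A wrong candidate at receiver 1 differs from the truth in one of five ways: in $\mathbf W$ only, in $\mathbf U_1$ only, in exactly these two, in $\mathbf U_0$ but not $\mathbf W$, or in both $\mathbf U_0$ and $\mathbf W$. At receiver 2 it differs in $\mathbf U_2$ only, or in $\mathbf U_0$.

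These cases correspond, in order, to the seven lines of (13). Let $\rho$ be the left side of the relevant line. By (11), with a small enough typicality tolerance, there are at most $2^{mn(\rho+3\delta/2)}$ typical candidates. Each has the correct indices with probability at most $2^{-mn(\rho+2\delta)}$. The error probability therefore vanishes.

Fix a value of all the shared randomness that is at least as good as average. Letting $\delta\to0$ proves achievability.

***Converse:*** Take a code of length $n\ge2$ with error probability $\epsilon$, and use it in consecutive blocks. In every slot draw fresh independent variables $W,U_1,U_2$, uniform on the three message sets. Those drawn in the first slot of a block are its messages, and the others are ignored. Let $U_0$ be constant.

At position $i$ of a block, define

$$L=(i,S_i,\dots,S_n),\qquad V_k=(i,Y_{ki},\dots,Y_{kn}).$$

Let $T_k$ be blank if $i=1$, and let it be the codeword $X_k^n$ of the block otherwise. The primed variables are those of the next slot, which lies in the next block if $i=n$. Choose $i$ uniformly and independently of everything else. The blocks have the same law, so (1) holds.

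We check the steps of Definition 1.

1. The current state is independent of $L'$, and $(S,L')$ determines $L$.
2. If $i<n$, then $L$ determines $(S,L')$. If $i=n$, then $L'$ contains only states of the next block. In both cases $(T_1,T_2)$ depends on $(S,L')$ only through $L$.
3. The fresh variables are independent of $(S,L',T_1,T_2)$.
4. At $i=1$, the pair $(S,L')$ contains all the states of the block, so each encoder can compute its codeword. At later positions it reads the codeword from $T_k$.
5. The channel is memoryless.
6. The pair $(V_1',V_2')$ is produced from $(L',T_1',T_2')$ by later noise and, if $i=n$, later messages. Also $(Y_k,V_k')$ determines $V_k$.

So the law belongs to $\mathscr P$. Since $W,U_1,U_2,S$ are independent, the triple

$$\big(I(W;\bar Y_1),\ I(U_1;\bar Y_1),\ I(U_2;\bar Y_2)\big)$$

satisfies (2)–(7). The variable $\bar Y_k$ reveals the position, and at position 1 it contains all of $Y_k^n$. Fano's inequality gives

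$$I(W;\bar Y_1)\ge\frac1nI(M_{11};Y_1^n)\ge(1-\epsilon)R_{11}-\frac1n,$$

and likewise for the other two rates. Let $n\to\infty$ and $\epsilon\to0$. ∎

### B. Proof of Theorem 2

***Lower bound:*** We write the exchange of states as a law in $\mathscr P$. Active slots are labelled 1 and 2 alternately, and $L$ holds the label and the state of the nearest active slot at or after the present one.

Let $U$ and $V_2$ be constant, and let $W$ be uniform on $\mathbb F_q$ and independent of $S$. Let $L'$ be uniform on $\{1,2\}\times\mathscr N$. In an idle slot, $L=L'$. In an active slot, $L$ consists of the opposite label and $S$.

If $L$ has label 1, both transmitter memories are blank. If it has label 2, then $T_2$ is uniform on $\mathscr N$ and $T_1=(\alpha,T_2)$, with $\alpha$ uniform and independent. The encoders act as follows.

- In an idle slot they send fixed symbols and keep their memories.
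- In an active slot with label 1, let $s'$ be the state in $L'$. They send $X_1=(W,s')$ and $X_2=s'$, and store $T_1'=(W,S)$ and $T_2'=S$.
- In an active slot with label 2, they send $X_k=T_k$ and clear their memories.

If $L'$ has label 1, let $V_1'$ be blank. Otherwise draw $V_1'$ as the first channel output for the inputs $T_1',T_2'$ and the state in $L'$. If $Y_1=*$, put $V_1=V_1'$. If $Y_1\ne*$, put $V_1=Y_1$ when $V_1'$ is blank, and let $V_1$ be blank otherwise.

On both sides of (1), the label and the state are uniform. Under label 1 the memories are blank. Under label 2 they hold an independent uniform agreeing pair of inputs and the resulting output. So (1) holds, and no alphabet depends on $\theta$.

With probability $\frac\theta2(1-\frac1q)$, the variable $\bar Y_1$ displays two distinct points of a line of slope $W$. Hence $\mathscr R(p)$ contains $(R_{11},0,0)$ with

$$R_{11}=I(W;\bar Y_1)\ge\frac\theta2(1-2^{-\ell})\,\ell\ge\theta\left(\frac\ell2-\frac14\right).$$

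***Rates of the second transmitter:*** Given $(X_1^n,S^n)$, the output $Y_1^n$ depends on $X_2^n$ only through the indicators of $\hat X_i=X_{2i}$ in the active slots. These indicators have conditional entropy at most $n\theta$. Also $H(Y_2^n|S^n)\le n\theta$. By Fano's inequality, every point of $\mathscr C$ satisfies

$$R_{21}\le\theta,\qquad R_{22}\le\theta.\tag{15}$$

The same bounds hold in (i). There the right sides of (3) and (4) are at most $I(U_0,U_1;Y_1^r|W,S^r)\le r\theta$ and $H(Y_2^r|S^r)\le r\theta$, respectively. It remains to bound $R_{11}$.

***Upper bound and (iii):*** For any code, $M_{11}$ is independent of $K^n$. Fano's inequality and (9), with $P=M_{11}$, give $R_{11}\le\theta(\ell/2+2\log\ell+6)$. With (15), this is the upper bound on $C_\Sigma$.

If the second encoder is causal, then $I(S_i;K^{i-1}|\Pi)=0$. So (8), with $Q$ constant, gives $R_{11}\le\theta(2\log\ell+8)$. This proves (iii).

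***Cases (i) and (ii):*** We use only (2) and (5), which are the same in [18].

In (i), take $n=r$, $P=W$, $Q=(U_0,U_1)$ and $c=0$. In (ii), take the block of Lemma 3 with $m=n$, $P=W^n$ and $Q=(U_0^n,U_1^n)$. In both cases $P$ is independent of $X_2^n$ given $(Q,S^n)$, so $I(P;S^n|Q)=I(P;K^n|Q)$. Using (12) in case (ii), we obtain

$$nR_{11}\le I(P;Y_1^n|Q)-I(P;K^n|Q)+c,\qquad I(P,Q;S^n)\le I(P,Q;Y_1^n)+c.$$

Since $\Pi$ is a function of $S^n$ and also of $Y_1^n$, the second inequality gives

$$I(Q;S^n|\Pi)\le H(Y_1^n|\Pi)+c\le n\theta(2\ell+1)+c.\tag{16}$$

In (ii), Lemma 3(a) and (b) show that the sum in (8) equals $I(Q;S^n|\Pi)$. Letting $n\to\infty$ gives $R_{11}\le\theta(2\log\ell+10+1/\ell)$.

In (i), the first active slot contributes at most $I(Q;S^r|\Pi)$ to that sum. Each later active slot contributes at most $\ell^2$, and the expected number of these is at most $\binom r2\theta^2$. By (8) and (16),

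$$R_{11}\le\theta\left(2\log\ell+10+\frac1\ell+\frac{(r-1)\theta\ell}{2}\right)\le\theta(2\log\ell+11).$$

Adding (15) proves (i) and (ii). The bound is linear in the rates, so it also holds on the closed convex hull. ∎

### C. Proof of Lemma 2

***One active slot:*** First let $n=1$ and $\theta=1$. Put $\xi=\{S,X_2\}$. Let $\Lambda\in\Gamma_\xi$ be the line of slope $\alpha$, and let $\hat Y$ be the random point on it before any erasure. The output $Y_1$ is a function of $\hat Y$ and one bit, so

$$I(P;Y_1|Q)\le I(P;\hat Y|Q)+1.\tag{17}$$

We next use the fact that distinct lines share at most one point, as in the standard second-moment argument for Kakeya sets. Cohen and Zamir [20] used noise with a similar small-overlap property to limit single-user binning.

Since $p(y|P,Q)=q^{-1}\sum_{\lambda\ni y}p(\lambda|P,Q)$, we have

$$\mathbb E\big[q^2p(\hat Y|P,Q)\,\big|\,P,Q,\Lambda\big]=\sum_\lambda p(\lambda|P,Q)\,|\lambda\cap\Lambda|\le1+q\,p(\Lambda|P,Q).$$

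Jensen's inequality gives

$$2\ell-H(\hat Y|P,Q)\le\mathbb E\log\big(1+q\,p(\Lambda|P,Q)\big).\tag{18}$$

In the other direction, put $\zeta=q^2p(\hat Y|Q)$. Then $\zeta\ge q\,p(\Lambda|Q)$ and $\mathbb E[1/\zeta]\le1$. Therefore

$$2\ell-H(\hat Y|Q)=\mathbb E\log(1+\zeta)-\mathbb E\log(1+1/\zeta)\ge\mathbb E\log\big(1+q\,p(\Lambda|Q)\big)-1.\tag{19}$$

Define

$$\psi(P,Q,\xi)=1+\sum_{\lambda\in\Gamma_\xi}\frac{q\,p(\lambda|P,Q)}{1+q\,p(\lambda|Q)},\qquad \nu_Q(\lambda)=\frac{q\,p(\lambda|Q)}{1+q\,p(\lambda|Q)}.$$

Because $\Lambda\in\Gamma_\xi$, subtracting (19) from (18) gives $I(P;\hat Y|Q)\le1+\mathbb E\log\psi$.

For fixed $Q$ and $\xi$, the average of $\psi$ under $p(P|Q)$ is $1+\nu_Q(\Gamma_\xi)$. So Jensen's inequality yields

$$\mathbb E\log\frac{\psi(P,Q,\xi)\,p(P|Q)}{\big(1+\nu_Q(\Gamma_\xi)\big)\,p(P|Q,\xi)}\le0.$$

That is, $\mathbb E\log\psi\le I(P;\xi|Q)+\mathbb E\log(1+\nu_Q(\Gamma_\xi))$.

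The function $\nu_Q$ takes values in $[0,1]$ and has total mass at most $q$. By Lemma 1, the set $\mathcal B_Q=\{\xi:\nu_Q(\Gamma_\xi)\ge\tau\}$ has fewer than $q$ elements. Put $\pi=\Pr\{\xi\in\mathcal B_Q\}$. Then

$$\mathbb E\log(1+\nu_Q(\Gamma_\xi))\le\log(1+\tau)+\pi\ell.$$

Now use (17), the inequality $1+\tau\le4\ell^2$, and the fact that $\xi$ is a function of $K$. We get

$$I(P;Y_1|Q)-I(P;K|Q)\le2\log\ell+4+\pi\ell.\tag{20}$$

Given $Q$ and the event $\xi\in\mathcal B_Q$, each of $S$ and $K$ has at most $2q$ possible values. Hence

$$H(S|Q)\le\ell+2+(1-\pi)\ell^2,\qquad H(K|Q)\le\ell+2+2(1-\pi)\ell^2.\tag{21}$$

***Several active slots:*** Keep $\theta=1$, let $n$ be arbitrary, and put $Q_i=(Q,K^{i-1},Y_{1,i+1}^n)$. The differences $H(P|Q_i,K_i)-H(P|Q_i,Y_{1i})$ telescope, which gives the Csiszár–Körner identity

$$I(P;Y_1^n|Q)-I(P;K^n|Q)=\sum_{i=1}^n\big[I(P;Y_{1i}|Q_i)-I(P;K_i|Q_i)\big].$$

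Memorylessness gives $(P,Q_i)\to(X_{1i},X_{2i},S_i)\to Y_{1i}$. So (20) and (21) apply to slot $i$ with some probability $\pi_i$, and

$$I(P;Y_1^n|Q)-I(P;K^n|Q)\le n(2\log\ell+4)+\ell\sum_i\pi_i.\tag{22}$$

We have

$$\sum_iI(S_i;Y_{1,i+1}^n|Q,K^{i-1})\le I(K^n;Y_1^n|Q)\le H(Y_1^n)\le n(2\ell+1).$$

It follows that

$$\sum_iH(S_i|Q_i)\ge n\ell^2-\sum_iI(S_i;Q,K^{i-1})-n(2\ell+1).$$

Combine this with the first inequality of (21), and use $3\ell+3\le4\ell$. The result is

$$\ell\sum_i\pi_i\le4n+\frac1\ell\sum_iI(S_i;Q,K^{i-1}).$$

Substitution in (22) proves (8).

If $Q$ is constant, we also have

$$\sum_iH(K_i|Q_i)\ge H(K^n|Y_1^n)\ge n\ell^2-n(2\ell+1).$$

The second inequality of (21) then gives $\ell\sum_i\pi_i\le n(\ell/2+2)$. Substitution in (22) proves (9).

***Idle slots:*** For general $\theta$, the set $\Pi$ is a function of $Y_1^n$ and also of $K^n$. Conditioning on it therefore leaves the left sides of (8) and (9) unchanged. Given $\Pi$, the active slots are uses of the channel with $\theta=1$. Apply the bounds just proved and average, using $\mathbb E|\Pi|=n\theta$. ∎
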